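# A short proof of a corrected central limit theorem for spatial functional principal components

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the central limit theorem of Li, Huang and Härdle for the factors of $I$ noisy $d$-dimensional images with $n$ voxels each. Read literally, the published statement is false, so we prove a corrected version with the same rate, bias and kernel. The target is the factor of the sample, the variance is rescaled by the loadings, and the penalty acts on first differences. The discretization must be fine relative to the bandwidth, and the diagonal correction is centered when the mean is estimated. We assume images with two continuous derivatives bounded in mean square, a separated eigenvalue, independent errors with more than two moments, and $I=\mathcal O(n^{d/4})$. The proof rests on one identity for the spline weights and one variance bound for a quadratic form.

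*Keywords:* Asymptotic normality; Equivalent kernel; Penalized splines; Principal component analysis

*MSC:* 62H25; 62G20

## 1. Introduction

Functional principal component analysis describes a sample of curves or images by a few smooth factors. For images, the covariance matrix of the voxels is too large to handle, and one works instead with the inner products between subjects. Kneip and Utikal [6] take this route for densities. Benko et al. [1] adapt it to noisy curves and derive convergence rates.

Li et al. [7] combine this idea with tensor product penalized splines on a $d$-dimensional grid. Their Theorem 1 asserts that an estimated factor is asymptotically normal at each interior point, at the rate $(In)^{2/(4+d)}$. The printed proof is brief because its two main steps are imported. The eigenvectors are handled by reference to [6]. The spline is replaced by a kernel estimator, in the tradition of Silverman [10], which requires the theory of Li and Ruppert [8], Wang et al. [11] and Xiao et al. [12,13].

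We give a proof that needs neither import. First, we obtain all required properties of the spline weights by inserting four test functions into the normal equations. Second, we note that the variance correction in the algorithm cancels every squared error exactly, so a single variance bound controls the eigenvectors. Apart from calculus and basic facts on B-splines, we use only Weyl's inequality and Lyapunov's central limit theorem. Third, we identify the corrections that the published statement needs. They are listed in Remark 2, with a reason or counterexample for each.

Section 2 describes the estimator and states the results. Section 3 applies them to random loadings, and Section 4 concludes. The appendices contain the proofs, a comparison with earlier arguments, and the counterexamples.

## 2. Methodology

### 2.1. Model and algorithm

We observe
$$Y_{i,\boldsymbol t}=X_i(\boldsymbol t)+\varepsilon_{i,\boldsymbol t},\qquad i\in\{1,\dots,I\},$$
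at the $n=n_1\cdots n_d$ voxel centers $\boldsymbol t\in[0,1]^d$, whose coordinates are $t_k=(r-1/2)/n_k$, $r\in\{1,\dots,n_k\}$. The errors are independent of the $X_i$. We condition on the $X_i$ and treat them as nonrandom. They may depend on $n$, as may the laws of the errors.

Let $\mu$ be the known mean function or, if the mean is to be estimated, the average of the $X_i$. Write
$$X_i=\mu+\sum_l\psi_{il}\phi_l,\qquad \int\phi_l\phi_{l'}=\mathbf 1(l=l'),\qquad \frac1I\sum_i\psi_{il}\psi_{il'}=\gamma_l\mathbf 1(l=l'),\tag{1}$$
with $\gamma_1\ge\gamma_2\ge\cdots>0$. Every sample has such an expansion, namely its singular value decomposition. The number of terms may grow with $n$.

The estimator of $\phi_j$ in [7] is computed as follows.

**Algorithm A1.**

*Step 1:* Cut the $k$th axis into $m_k$ equal parts, giving $m_1\cdots m_d$ cubes. Let $\widehat\sigma_i^2(\boldsymbol t)$ be the unbiased sample variance of the observations of subject $i$ in the cube containing $\boldsymbol t$. Let $V_\sigma$ be diagonal with entries $n^{-1}\sum_{\boldsymbol t}\widehat\sigma_i^2(\boldsymbol t)$.

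*Step 2:* Let $V_y$ have entries $n^{-1}\sum_{\boldsymbol t}\{Y_{i,\boldsymbol t}-\mu(\boldsymbol t)\}\{Y_{i',\boldsymbol t}-\mu(\boldsymbol t)\}$. Let $(\widetilde\psi_{ij})_i$ be an eigenvector for the $j$th largest eigenvalue of $\widehat V=V_y-V_\sigma$, with squared length equal to that eigenvalue.

*Step 3:* At each voxel, regress $Y_{i,\boldsymbol t}-\mu(\boldsymbol t)$ on $\widetilde\psi_{ij}$ to get a coefficient $\widetilde\phi_j(\boldsymbol t)$. Smooth these coefficients as in Section 2.2 to get $\widehat\phi_j$.

We fix the sign by $\sum_i\widetilde\psi_{ij}\psi_{ij}\ge0$. If $\mu$ is unknown, we replace it by the average observed image. We then also replace $V_\sigma$ by $JV_\sigma J$, where $J=\mathrm{Id}-\mathbf 1\mathbf 1^\top/I$.

### 2.2. Spline implementation

Consider one axis with $N$ grid points. Let $B(t)=(B_1(t),\dots,B_{K+p}(t))^\top$ collect the B-splines of fixed degree $p\ge1$ with knots in $\mathbb Z/K$ that are nonzero on $(0,1)$. Let $D$ be the first difference matrix, and put
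$$G=\sum_tB(t)B(t)^\top,\qquad P=(N/K)D^\top D.$$
The penalized spline fit [5] at a point $s$ gives the observation at $t$ the weight
$$w(t)=B(s)^\top(G+\lambda P)^{-1}B(t).$$
The inverse exists for $\lambda>0$, because $P$ annihilates only constant vectors and $G$ is positive on those. With such weights $w_k$ on each axis, the estimator is
$$\widehat\phi_j(\boldsymbol s)=\sum_{\boldsymbol t}w_{\boldsymbol t}\widetilde\phi_j(\boldsymbol t),\qquad w_{\boldsymbol t}=\prod_{k=1}^dw_k(t_k).\tag{2}$$

**Proposition 1.** *Fix $s\in(0,1)$. Let $\lambda=(Kh)^2$, where $h\to0$ and $\min(K,N)h\to\infty$. Put $W(u)=Nh\,w(s+hu)$ for $s+hu\in[0,1]$, and $H(u)=e^{-|u|}/2$. Then, for some constant $C$ and all large $N$,*
$$|W(u)|\le Ce^{-|u|/2}.$$
*Moreover,*
$$\sup_u|W(u)-H(u)|\to0,\qquad\sum_tw(t)=1,\qquad\sum_tw(t)(t-s)=o(h^2).$$

### 2.3. Asymptotics

Fix $j$ and $\boldsymbol s\in(0,1)^d$, and let $n\to\infty$. The number of subjects may stay bounded or grow. Throughout, $c$ and $C$ denote positive constants that do not depend on $n$. Put
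$$b=(In)^{-1/(4+d)},\qquad\sigma_i^2(\boldsymbol t)=\operatorname{var}(\varepsilon_{i,\boldsymbol t}),\qquad\bar\sigma_j^2(\boldsymbol t)=\frac1{I\gamma_j^2}\sum_i\psi_{ij}^2\sigma_i^2(\boldsymbol t).\tag{3}$$

**(C1)** The errors are independent and centered, with $E|\varepsilon_{i,\boldsymbol t}|^{2+\tau}\le C$ for some $\tau>0$. The sample sizes satisfy $n_k\asymp n^{1/d}$ and $I=\mathcal O(n^{d/4})$. The eigenvalue $\gamma_j$ is at distance at least $c$ from zero and from every other $\gamma_l$. The functions $\mu$ and $X_i$ are twice continuously differentiable, with
$$\|\mu\|_{C^2}^2+I^{-1}\sum_i\|X_i\|_{C^2}^2\le C.$$
The Hessian $\nabla^2\phi_j(\boldsymbol t)$ and the variance $\bar\sigma_j^2(\boldsymbol t)$ converge as $n\to\infty$ and $\boldsymbol t\to\boldsymbol s$. In (5), their values at $\boldsymbol s$ stand for these limits.

**(C2)** $m_k\asymp n_k^\delta$ for some $\delta\in(3/4,1)$.

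**(C3)** The $k$th axis uses splines of degree $p_k\ge1$, knot spacing $1/K_k$ and penalty $\lambda_{jk}=(K_kh_{jk}b)^2$, where $h_{jk}>0$ is constant.

**(C4)** For each $k$, $\min(K_k,n_k)\,b\to\infty$ and $\max_i\|\nabla X_i\|_\infty^2=o(Im_k^2b^2)$.

**Theorem 1.** *Under (C1)–(C4), with the mean known or estimated,*
$$(In)^{2/(4+d)}\{\widehat\phi_j(\boldsymbol s)-\phi_j(\boldsymbol s)\}\rightsquigarrow\mathcal N[\mathcal B_j(\boldsymbol s),\mathcal V_j(\boldsymbol s)],\tag{4}$$
*where*
$$\mathcal B_j(\boldsymbol s)=\sum_{k=1}^dh_{jk}^2\frac{\partial^2\phi_j(\boldsymbol s)}{\partial s_k^2},\qquad\mathcal V_j(\boldsymbol s)=\frac{\bar\sigma_j^2(\boldsymbol s)}{h_{j1}\cdots h_{jd}}\Big\{\int H^2(u)\,du\Big\}^d.\tag{5}$$

**Remark 1.** (C1) spells out uniformity and continuity requirements that are implicit in [7]. Its $C^2$ bound is automatic when $\mu$ and finitely many factors are fixed $C^2$ functions and the $\gamma_l$ are fixed.

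The same bound gives $\max_i\|\nabla X_i\|_\infty^2=\mathcal O(I)$, so the second part of (C4) holds whenever $m_kb\to\infty$. For $d\le3$ we have $b\ge cn^{-1/4}\ge c'n_k^{-3/4}$, so (C2) implies $m_kb\to\infty$ and $n_kb\to\infty$. In these dimensions (C4) therefore reduces to $K_kb\to\infty$. For $d\ge4$, the condition $n_kb\to\infty$ restricts $I$ to $o(n^{4/d})$.

**Remark 2.** Theorem 1 differs from the printed statement in five respects.

(a) *Target.* The loadings in (1) are uncorrelated over the sample. The proof in [7] also uses this convention, since it treats the loading vectors as eigenvectors of the inner product matrix. For population factors, (4) is generally false; see Corollary 1.

(b) *Variance.* In [7], $\bar\sigma_j^2$ is the plain average of the $\sigma_i^2$. Doubling all the data changes this average but leaves $\widehat\phi_j$ unchanged, so that formula cannot hold in general. Definition (3) agrees with it when $\gamma_j=1$ and the subjects share one variance function.

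(c) *Penalty.* We read the "second order penalty" of [7] as the second order difference operator $D^\top D$, scaled as in [12]. Penalizing $r$th differences corresponds to $\lambda=(Kh)^{2r}$ and a kernel of order $2r$ [12, Proposition 3.1]. Both the formula for $\lambda_{jk}$ and the kernel $H$ in [7] thus require $r=1$. We do not treat $r=2$.

(d) *Discretization.* (C4) replaces the requirement that $K_k$ outgrow $n_k^{\alpha_k}$ for some $\alpha_k>1/5$, which is insufficient. Appendix C shows that none of the conditions on knots, voxels and cubes in (C4) can be dropped.

(e) *Estimated mean.* In [7], $V_\sigma$ is not centered. Appendix C shows that this can make the estimator inconsistent, and gives conditions under which it does no harm.

## 3. Applications

We now apply Theorem 1 to randomly sampled subjects. Let
$$X_i=\mu+\sum_{l=1}^L\zeta_{il}\phi_l^\circ,$$
where $L$ is fixed, $\mu\in C^2$ is fixed and known, and the $\phi_l^\circ\in C^2$ are fixed and orthonormal. The vectors $\zeta_1,\zeta_2,\dots$ are i.i.d. and centered, and their coordinates are uncorrelated with variances $\gamma_1^\circ>\dots>\gamma_L^\circ>0$. As before, $\phi_j$ is the sample factor in (1), signed so that $\int\phi_j\phi_j^\circ\ge0$.

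**Corollary 1.** *Let $j\le L$. Let the errors and sample sizes be as in (C1), with $I\to\infty$ and $\sigma_i^2=\sigma^2$ for a fixed continuous function $\sigma^2$. Assume (C2), (C3) and $\min(K_k,m_k)b\to\infty$ for each $k$. Then (4) holds, with (5) evaluated at $\phi_j^\circ$ and $\bar\sigma_j^2=\sigma^2/\gamma_j^\circ$. If also $E\|\zeta_1\|^4<\infty$, then*
$$I^{1/2}\{\widehat\phi_j(\boldsymbol s)-\phi_j^\circ(\boldsymbol s)\}\rightsquigarrow\mathcal N(0,\omega^2),\qquad\omega^2=\operatorname{var}\Big\{\sum_{l\ne j}\frac{\zeta_{1j}\zeta_{1l}\,\phi_l^\circ(\boldsymbol s)}{\gamma_j^\circ-\gamma_l^\circ}\Big\}.$$

The second limit is the classical one for fully observed functions [1,3]. For Gaussian loadings, $\omega>0$ as soon as $\phi_l^\circ(\boldsymbol s)\ne0$ for some $l\ne j$. Since $b^2=o(I^{-1/2})$, the left side of (4) is then not even tight if $\phi_j$ is replaced by $\phi_j^\circ$.

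## 4. Conclusions

Under (C1)–(C4), the estimator of [7] is asymptotically normal around the sample factor, with the rate and bias announced there. The proof needs only the normal equations of the spline and second moments of the corrected inner product matrix. Inference on population factors must also account for the sampling of subjects, which dominates in the setting of Corollary 1 whenever $\omega>0$.

## Appendix A. Detailed proofs

**Proof of Proposition 1.** The support of $B_\kappa$ has length $(p+1)/K$ and center $\xi_\kappa=\{\kappa-(p+1)/2\}/K$. On $[0,1]$ we have $B_\kappa\ge0$, $\sum_\kappa B_\kappa(t)=1$ and $\sum_\kappa\xi_\kappa B_\kappa(t)=t$; see [2].

Pass to the variable $u=(t-s)/h$. The centers become nodes $\alpha=u_1<\dots<u_{K+p}=\beta$ with spacing $1/(Kh)$, where $\alpha\le-s/h$ and $\beta\ge(1-s)/h$. Let $\nu$ put mass $1/(Nh)$ at each rescaled grid point, and set
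$$\eta=\frac{p+1}{Kh}+\frac1{Nh}\to0,\qquad Qg(u)=\sum_\kappa g(u_\kappa)B_\kappa(s+hu).$$
Thus $Qg(u)$ is an average of values of $g$ at nodes within $\eta/2$ of $u$.

Let $\theta=Nh(G+\lambda P)^{-1}B(s)$, and let $f$ be the piecewise linear function with $f(u_\kappa)=\theta_\kappa$. Then $W=Qf$ and
$$\{G/(Nh)+KhD^\top D\}\theta=B(s).$$
Take the inner product with the vector $(g(u_\kappa))_\kappa$. Since $f'$ is constant between nodes, we obtain, for every Lipschitz function $g$,
$$\int W\,Qg\,d\nu+\int_\alpha^\beta f'g'\,du=Qg(0).\tag{A.1}$$
Put $M=1+\max_ue^{|u|/2}|f(u)|$, so that $|W(u)|\le CMe^{-|u|/2}$. We make four choices of $g$.

*A step.* Let $y>0$ lie between two nodes. Let $g$ be 0 at the nodes to the left of $y$ and 1 at the others. Then $\int f'g'=f'(y)$, while $0\le Qg\le1$ and $Qg$ vanishes to the left of $y-\eta$. Hence
$$|f'(y)|\le\mathbf 1(y\le\eta)+\int_{u\ge y-\eta}|W|\,d\nu\le CMe^{-|y|/2}.\tag{A.2}$$
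Using $1-g$ gives the same final bound for $y<0$.

*The kernel.* Let $g(u)=H(u-y)$ with $y\in[\alpha,\beta]$. Then $g'=g$ to the left of $y$, $g'=-g$ to the right, and $g(y)=1/2$. Integration by parts on each side of $y$ turns (A.1) into
$$f(y)=Qg(0)+f(\alpha)g(\alpha)+f(\beta)g(\beta)+\rho,\qquad\rho=\int_\alpha^\beta fg\,du-\int W\,Qg\,d\nu.\tag{A.3}$$
The first term is $Qg(0)=H(y)\{1+\mathcal O(\eta)\}$. For the others we use the triangle inequality in the form
$$e^{-|u|/2}g(u)\le\tfrac12e^{-|y|/2}e^{-|u-y|/2}.\tag{A.4}$$
One of $\alpha,\beta$ is at distance at least $1/(2h)$ from $y$. The two boundary terms therefore total at most $\{1/2+o(1)\}Me^{-|y|/2}$ in absolute value, uniformly in $y$.

The intervals of length $1/(Nh)$ centered at the atoms of $\nu$ tile $[\alpha,\beta]$, apart from a set of length at most $\eta$. If $u$ lies in the interval centered at $v$, then (A.2) and the form of $g$ give
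$$|W(v)-f(u)|\le C\eta Me^{-|u|/2},\qquad|Qg(v)-g(u)|\le C\eta g(u).$$
Integrating, and applying (A.4) both on these intervals and on the leftover set, yields $|\rho|\le C\eta Me^{-|y|/2}$.

Now multiply (A.3) by $e^{|y|/2}$ and maximize over $y$. This gives
$$M\le C+\{1/2+o(1)\}M.$$
So $M$ is bounded, which proves the exponential bound on $W$. In particular, $f(\alpha)$ and $f(\beta)$ are $\mathcal O(e^{-c/h})$. Then (A.3) shows that $f-H\to0$ uniformly, and hence so does $W-H=Q(f-H)+(QH-H)$.

*The functions $1$ and $u$.* Both are reproduced by $Q$, so (A.1) gives
$$\sum_tw(t)=\int W\,d\nu=1,\qquad\sum_tw(t)(t-s)=h\int uW\,d\nu=h\{f(\alpha)-f(\beta)\}=o(h^2).\qquad\square$$

**Proof of Theorem 1.** We first take $\mu$ to be known. Norms of vectors are Euclidean, and norms of matrices are operator norms. The condition $I=\mathcal O(n^{d/4})$ says that $nb^4\ge c$, and (C4) gives $nb^d\to\infty$. Since $In=b^{-4-d}$,
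$$(In)^{-1/2}=o(b^2),\qquad n^{-1/2}=\mathcal O(b^2),\qquad I/n=(nb^4\cdot nb^d)^{-1}\to0.\tag{A.5}$$

Write $\gamma=\gamma_j$ and define
$$x(\boldsymbol t)=I^{-1/2}\big(X_i(\boldsymbol t)-\mu(\boldsymbol t)\big)_i,\qquad A=\int xx^\top,\qquad q=(I\gamma)^{-1/2}(\psi_{ij})_i.$$
By (1), the nonzero eigenvalues of $A$ are the $\gamma_l$, the unit vector $q$ satisfies $Aq=\gamma q$, and $q^\top x=\gamma^{1/2}\phi_j$. By (C1) and the Cauchy–Schwarz inequality, $\|v^\top x\|_{C^2}\le C$ for every unit vector $v$.

Let $(\widehat\gamma,\widehat q)$ be the $j$th eigenvalue and unit eigenvector of $\widehat A=\widehat V/I$. Then (2) reads
$$\widehat\phi_j(\boldsymbol s)=\widehat\gamma^{-1/2}\widehat q^\top(\bar x+\bar\varepsilon),\qquad\bar x=\sum_{\boldsymbol t}w_{\boldsymbol t}x(\boldsymbol t),\qquad\bar\varepsilon=I^{-1/2}\Big(\sum_{\boldsymbol t}w_{\boldsymbol t}\varepsilon_{i,\boldsymbol t}\Big)_i.\tag{A.6}$$
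Proposition 1 gives $\sum|w_{\boldsymbol t}|\le C$ and $\max|w_{\boldsymbol t}|\le C/(nb^d)$. Hence $\|\bar x\|\le C$ and $E\|\bar\varepsilon\|^2\le C\sum w_{\boldsymbol t}^2\to0$.

*Part 1: The limit with the true eigenpair.* We have
$$b^{-2}\{\gamma^{-1/2}q^\top(\bar x+\bar\varepsilon)-\phi_j(\boldsymbol s)\}=b^{-2}\sum_{\boldsymbol t}w_{\boldsymbol t}\{\phi_j(\boldsymbol t)-\phi_j(\boldsymbol s)\}+\sum_{i,\boldsymbol t}c_{i,\boldsymbol t}\varepsilon_{i,\boldsymbol t},\tag{A.7}$$
where $c_{i,\boldsymbol t}=(nb^d/\gamma)^{1/2}q_iw_{\boldsymbol t}$. In the variables $u_k=(t_k-s_k)/(h_{jk}b)$, sums over $\boldsymbol t$ are Riemann sums with vanishing mesh. Proposition 1 lets us pass to the limit in them by dominated convergence.

Expand $\phi_j$ around $\boldsymbol s$ with a second order remainder. The linear term contributes $o(1)$ by Proposition 1. Since $\int H=1$, $\int uH=0$ and $\int u^2H=2$, the remainder contributes $\mathcal B_j(\boldsymbol s)+o(1)$.

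The last sum in (A.7) has variance $nb^d\sum w_{\boldsymbol t}^2\bar\sigma_j^2(\boldsymbol t)\to\mathcal V_j(\boldsymbol s)$. Also $\sum c_{i,\boldsymbol t}^2\le C$ and $\max|c_{i,\boldsymbol t}|\to0$, so $\sum E|c_{i,\boldsymbol t}\varepsilon_{i,\boldsymbol t}|^{2+\tau}\to0$. By Lyapunov's theorem, or Chebyshev's inequality if $\mathcal V_j(\boldsymbol s)=0$, (A.7) converges to the law in (4).

*Part 2: One quadratic form.* Put $\Delta=\widehat A-A$. We show that, for nonrandom unit vectors $v,v'$,
$$\|E\Delta\|=o(b^2),\qquad\operatorname{var}(v^\top\Delta v')\le C/(In).\tag{A.8}$$
Write $\mathbf Y_i,\mathbf X_i,\boldsymbol\mu\in\mathbb R^n$ for the vectors of grid values. Then $(V_\sigma)_{ii}=\mathbf Y_i^\top R\mathbf Y_i/n$, where $R$ is block diagonal. A cube with $r$ voxels contributes the block
$$\frac r{r-1}\Big(\mathrm{Id}-\frac{\mathbf 1\mathbf 1^\top}r\Big),$$
and $r\ge2$ for large $n$ by (C2). Thus $\|R\|\le2$, and every diagonal entry of $R$ equals 1.

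Stack the $\mathbf Y_i$ into $\mathbf Y\in\mathbb R^{In}$. Then
$$In\,v^\top\widehat Av'=(\mathbf Y-\mathbf 1\otimes\boldsymbol\mu)^\top F_1(\mathbf Y-\mathbf 1\otimes\boldsymbol\mu)-\mathbf Y^\top F_2\mathbf Y,$$
with $F_1=vv'^\top\otimes\mathrm{Id}$ and $F_2=\operatorname{diag}(v_iv_i')\otimes R$. These matrices have norm at most 2 and have the same diagonal, so *all squared errors cancel*.

What remains is a constant plus a linear combination of single errors and of products of two distinct errors. These variables are centered and uncorrelated, with bounded variances. The squared coefficients of the single errors sum to at most $C\sum_i(\|\mathbf X_i\|^2+\|\boldsymbol\mu\|^2)\le CIn$. Those of the products sum to at most $2In\|F_1-F_2\|^2\le CIn$. This proves the variance bound.

The constant is the value at zero noise, so
$$E\Delta=\Big\{\frac1n\sum_{\boldsymbol t}x(\boldsymbol t)x(\boldsymbol t)^\top-\int xx^\top\Big\}-\frac1{In}\operatorname{diag}(\mathbf X_i^\top R\mathbf X_i).$$
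The midpoint rule, applied to $(v^\top x)(v'^\top x)$, bounds the norm of the first term by $C\sum_kn_k^{-2}$. A sample variance is at most the squared range, so the second term has norm at most $CI^{-1}\max_i\|\nabla X_i\|_\infty^2\sum_km_k^{-2}$. Both bounds are $o(b^2)$ by (C4), which proves (A.8).

Apply the variance bound as it stands, then summed over an orthonormal basis in $v$, and then summed in both $v$ and $v'$. With (A.5), this gives
$$v^\top\Delta q=o_p(b^2),\qquad\|\Delta q\|=\mathcal O_p(b^2),\qquad\|\Delta\|=o_p(1).\tag{A.9}$$
The first relation holds for any bounded nonrandom sequence of vectors $v$.

*Part 3: Replacing the eigenpair.* Weyl's inequality gives $|\widehat\gamma-\gamma|\le\|\Delta\|$, so $\widehat\gamma>0$ with probability tending to one. Write $\widehat q=aq+z$ with $z\perp q$. Our sign convention makes $a\ge0$. Let $T$ be the inverse of $\gamma\,\mathrm{Id}-A$ on $q^\perp$, extended by $Tq=0$. By (C1), $\|T\|\le C$.

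The eigenvalue equation is $(\gamma\,\mathrm{Id}-A)\widehat q=\Delta\widehat q-(\widehat\gamma-\gamma)\widehat q$. Applying $T$ and $q^\top$ to it gives
$$z=aT\Delta q+T\{\Delta z-(\widehat\gamma-\gamma)z\},\qquad a(\widehat\gamma-\gamma)=aq^\top\Delta q+q^\top\Delta z.$$
In the first equation, the last term has norm $o_p(1)\|z\|$. Hence $\|z\|=\mathcal O_p(\|\Delta q\|)=\mathcal O_p(b^2)$, and so
$$a=(1-\|z\|^2)^{1/2}=1+o_p(b^2),\qquad z=aT\Delta q+o_p(b^2).$$
The second equation and (A.9) now give $\widehat\gamma=\gamma+o_p(b^2)$.

Taking $v=T\bar x$ in (A.9) gives $z^\top\bar x=o_p(b^2)$. Finally, $|z^\top\bar\varepsilon|\le\|z\|\|\bar\varepsilon\|=o_p(b^2)$, whatever the dependence between $z$ and $\bar\varepsilon$. Substituting in (A.6), we get
$$\widehat\phi_j(\boldsymbol s)=\gamma^{-1/2}q^\top(\bar x+\bar\varepsilon)+o_p(b^2),$$
and Part 1 yields (4).

If the mean is estimated, $\widehat A$ becomes $J\widehat AJ$. Since $Jx=x$, the matrix $\Delta$ becomes $J\Delta J$, which still satisfies (A.8). Also $J\widehat q=\widehat q$ when $\widehat\gamma\ne0$, so (A.6) is unchanged and the same proof applies. $\square$

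**Proof of Corollary 1.** Let $\Sigma=I^{-1}\sum_i\zeta_i\zeta_i^\top$ and $\Gamma^\circ=\operatorname{diag}(\gamma_l^\circ)$. If $(\gamma_j,v)$ is the $j$th eigenpair of $\Sigma$, with $\|v\|=1$ and $v_j\ge0$, then $\phi_j=\sum_lv_l\phi_l^\circ$. By the strong law, $\Sigma\to\Gamma^\circ$ almost surely, so $\gamma_j\to\gamma_j^\circ$ and $\phi_j\to\phi_j^\circ$ in $C^2$. Thus (C1) holds almost surely, and so does (C4) by Remark 1. Theorem 1 applies conditionally, and bounded convergence removes the conditioning.

With fourth moments, $\Sigma-\Gamma^\circ=\mathcal O_p(I^{-1/2})$. For $l\ne j$, the equation $(\gamma_j-\gamma_l^\circ)v_l=\{(\Sigma-\Gamma^\circ)v\}_l$ gives
$$v_l=\Sigma_{lj}/(\gamma_j^\circ-\gamma_l^\circ)+o_p(I^{-1/2}),$$
and hence $v_j=1+\mathcal O_p(I^{-1})$. The central limit theorem gives the stated limit for $I^{1/2}\{\phi_j(\boldsymbol s)-\phi_j^\circ(\boldsymbol s)\}$. The remaining error is $\mathcal O_p(b^2)$ by (4), and $I^{1/2}b^2=(nb^d)^{-1/2}\to0$. $\square$

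## Appendix B. Relation to earlier arguments

(1) Comparing spline weights with a Green's function under an exponential envelope is an idea of Nychka [9], who treats smoothing splines. Wang et al. [11] use Green's functions for penalized splines, and our step function corresponds to their cumulative summation of the normal equations. The operator $Q$ is Schoenberg's approximation [2], and (A.1) is a weak formulation of the kind familiar from finite elements.

(2) Xiao et al. [12] expand the roots of a characteristic polynomial and solve a Vandermonde system, with cases depending on the spline degree. Wang et al. [11] solve a boundary value problem and use a separate bound on the inverse of the normal equations matrix. Both papers also cover higher order penalties and boundary points. For the case needed here, (A.1)–(A.4) replace these computations.

(3) The kernel approximation in [13, Proposition 1] leaves a bias error of order $(Kh)^{-2}$, a bound that is $o(h^2)$ only if $Kh^2\to\infty$. We read off the mass and first moment of the weights directly from (A.1), so $Kh\to\infty$ suffices.

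(4) Benko et al. [1, Theorem 1] obtain rates around the sample factors for $d=1$, assuming eighth moments of the errors. They also remove squared errors from the diagonal, by multiplying neighboring observations. Part 2 shows that the cube variances of [7] have the same effect. Part 3 is the standard residual argument for eigenvectors, as in [4].

(5) The last step of the proof in [7] assumes $I=o(n^{d/4})$, although the theorem allows $I=\mathcal O(n^{d/4})$. For $d\le3$, the first relation in (A.9) covers this borderline case.

## Appendix C. Counterexamples and the uncentered correction

Nothing in this appendix is used to prove Theorem 1. The examples have one factor, $\mu=0$, $\psi_{i1}=(-1)^i$ and $n_k=N$. Unless stated otherwise, the errors are standard normal and the mean is known.

**Knots and voxels.** Let $\phi_1\equiv1$. Then $E\Delta=0$, and $\bar x=q$ because the weights always sum to one. If $I=o(n)$ and $n^{-1/2}=o(b^2)$, Parts 2 and 3 give $\|z\|=o_p(b^2)$ and $\widehat\gamma=1+o_p(b^2)$. Suppose also that $\sum w_{\boldsymbol t}^2$ is bounded and is $o(Ib^4)$. Then (A.6) gives $\widehat\phi_1(\boldsymbol s)=1+o_p(b^2)$, which contradicts (4). All these requirements hold in the following two cases.

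(a) Take $d=2$, $I=2$ and linear splines with $K_k=K\asymp N^{1/4}$, as [7] allows. On each knot interval, the grid mean square of a linear function is at least a constant times the sum of its squared end values. So the eigenvalues of $G$ are at least $cN/K$, and on each axis
$$\sum_tw(t)^2\le B(s)^\top G^{-1}B(s)\le CK/N.$$
Thus $\sum w_{\boldsymbol t}^2=\mathcal O(N^{-3/2})$, whereas $Ib^4\asymp N^{-4/3}$.

(b) Take $d=5$, $I\asymp N^{9/2}$, any $K_k$, odd $N$, and $\boldsymbol s$ at the central voxel. The weights form a row of a symmetric matrix with eigenvalues in $[0,1]$, so $\sum w_{\boldsymbol t}^2\le1$. Here $b\asymp N^{-19/18}$ and $Ib^4\asymp N^{5/18}\to\infty$.

**Cubes.** Take $d=16$, $I=2$, $K_k=N$, $m_k\asymp N^{7/9}$ and $\phi_1(\boldsymbol t)=\sqrt3\,t_1$. The number $\chi=\mathbf X_i^\top R\mathbf X_i/n$ is the same for both subjects and is of order $N^{-14/9}$. It dominates $b^2\asymp N^{-8/5}$. The proof of Theorem 1 applies to $\widehat A+(\chi/2)\mathrm{Id}$, which has the same eigenvectors as $\widehat A$. Hence
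$$\widehat\phi_1(\boldsymbol s)=(1-\chi/2)^{-1/2}\phi_1(\boldsymbol s)+\mathcal O_p(b^2),$$
and the left side of (4) diverges.

**The uncentered correction.** Suppose that the mean is estimated and $V_\sigma$ is not centered. Take $I=2$, $\phi_1\equiv1$ and normal errors with variances 1 and 3, and assume (C2)–(C4). By the law of large numbers,
$$V_y-V_\sigma\to\begin{pmatrix}1&-2\\-2&-1\end{pmatrix}$$
in probability. The top eigenvalue of this matrix is $\sqrt5$. Thus $|\widehat\phi_1(\boldsymbol s)|\le(2/\sqrt5)^{1/2}+o_p(1)$, and the estimator is inconsistent.

This version of the estimator does satisfy (4) if, in addition to (C1)–(C4), the errors have bounded fourth moments and either $Ib\to\infty$ or all subjects share one variance function. To prove this, let $\widehat A$ be the centered matrix and put $\iota=I^{-1/2}\mathbf 1$. The uncentered matrix is
$$\widehat A-\pi\iota\iota^\top-r\iota^\top-\iota r^\top,\qquad\pi=\iota^\top V_\sigma\iota/I\ge0,\qquad r=JV_\sigma\iota/I.$$
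We have $E(V_\sigma)_{ii}=n^{-1}\sum_{\boldsymbol t}\sigma_i^2(\boldsymbol t)+o(Ib^2)$ uniformly in $i$, and fourth moments give $\sum_i\operatorname{var}\{(V_\sigma)_{ii}\}\le CI/n$. So $\|r\|\le C/I+\mathcal O_p(b^2)$, and the term $C/I$ is absent for a common variance function. In either case $\|r\|=o_p(b)$.

Let $(\gamma',q')$ be the $j$th eigenpair of the uncentered matrix. Since $\widehat A\iota=0$, subtracting $\pi\iota\iota^\top$ changes no positive eigenvalue, and Weyl's inequality gives $\gamma'=\gamma+o_p(1)$. Splitting the eigenvalue equation along $\iota$ and $\iota^\perp$ yields
$$\iota^\top q'=-\frac{r^\top q'}{\gamma'+\pi}=o_p(b),\qquad\Big(\widehat A+\frac{rr^\top}{\gamma'+\pi}\Big)Jq'=\gamma'Jq'.$$
Thus $Jq'$ has length $1+o_p(b^2)$ and is an eigenvector of a symmetric matrix within $o_p(b^2)$ of $\widehat A$. Such a change preserves (A.9). The estimator equals $\gamma'^{-1/2}(Jq')^\top(\bar x+\bar\varepsilon)$, so Part 3 gives (4).
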